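# An Elementary Proof that TopoSimp Is Optimal in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

TopoSimp, an algorithm of Chen, Freedman and Lampert, perturbs a function on the plane until its zero sublevel set has at most $\beta_0$ components and at most $\beta_1$ holes. We give a short, self-contained proof of their theorem that this perturbation is smallest in the maximum norm, up to the arbitrarily small slack built into the algorithm. The function is assumed continuous with a bounded zero sublevel set. If the boundary of that set is irregular, the function is first smoothed by an arbitrarily small amount. We fix some details that the published algorithm leaves open, such as the order of its steps. The proof uses no homology, persistence theory or Morse theory. On pixel grids it applies to either bound alone, and a $3\times4$ example shows that the statement fails there for both together.

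## 1. Introduction

This note concerns the cheapest way to force a thresholded function to have few components and few holes. Chen, Freedman and Lampert [5] used this problem to bring topological knowledge into random field image segmentation. Their main result, Theorem 3 of [5], says that for functions on $\mathbb R^2$ and the $L_\infty$ norm, their algorithm TopoSimp solves it optimally.

The printed proof is a single paragraph, but its lower bound is imported from the theory of robustness of homology classes [3]. The paragraph also takes for granted that the output satisfies the constraints. This needs an argument, since joining two components could enclose a hole, and opening a hole could cut a component in two.

We contribute the following:

1) We replace the robustness theorem by a direct count of points that no small perturbation can connect.

2) We prove feasibility and the matching upper bound in one induction. Its topological content is that a strip between two different closed curves splices them into one.

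3) We show that the proof carries over to pixel grids for either constraint alone, and that the theorem fails there for both together.

### 1.1. Related Work

Bendich et al. [3, 4] define robustness through well groups and compute it from persistence diagrams. This is the result on which [5] relies, and we do not use it. The algorithm and the value of the optimum are due to [5]. We work from the conference paper and have not consulted the technical report to which it defers details of the merging paths.

Bauer et al. [2] minimize the number of critical points of a function on a surface within a given $L_\infty$ tolerance. Theirs is the closest complete treatment we know of components and holes together. It simplifies all levels at once, and it combines discrete Morse theory with persistent homology. A single level needs neither.

Gray et al. [8] let the vertex heights of a fixed triangulation vary in intervals. They show that minimizing the number of minima, or of maxima, is easy, while minimizing their total is NP-hard. Our two observations on pixel grids follow the same pattern.

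The ingredients of our proof are classical. The lower bound is the inclusion argument behind the stability of persistence [6], applied to connected sets. Our naming of regions is the elder rule [7], and the splicing of two curves is their band sum. What we add is that these suffice for the whole theorem.

## 2. Perturbation with Topological Constraints

We work on the sphere $\mathbb R^2\cup\{\infty\}$ and give every function the value $+\infty$ at $\infty$. Norms are taken over $\mathbb R^2$. A function $\psi$ colors the sphere with *foreground* $\{\psi\le0\}$ and *background* $\{\psi>0\}$. A *region* is a connected component of one color. Foreground regions are called *components*, and background regions not containing $\infty$ are called *holes*.

Fix $\beta_0,\beta_1\in\{0,1,\dots,\infty\}$. Call $\psi$ *feasible* if it has at most $\beta_0$ components and at most $\beta_1$ holes.

**Problem 1.** Given $\phi:\mathbb R^2\to\mathbb R$, minimize $\|\psi-\phi\|_\infty$ over all feasible $\psi$.

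The infimum $\mathrm{opt}(\phi)$ need not be attained, as $\phi(x)=|x|^2-1$ with $\beta_0=0$ shows. Optimality is therefore meant up to an arbitrarily small $\varepsilon$, which also appears in the algorithm of [5].

A coloring is *regular* if its foreground is a compact subsurface of $\mathbb R^2$ with piecewise smooth boundary. The colors are then separated by finitely many disjoint simple closed curves, and each curve borders exactly one region of each color. We assume that $\phi$ is continuous and that its coloring is regular. Corollary 1 removes the condition on the boundary.

### 2.1. Two moves

The algorithm uses two moves, both of which preserve regularity.

*Flip.* Recolor a region that does not contain $\infty$.

*Bridge.* Take a simple smooth arc across a region $H$ that meets the curves only at its ends, and transversally. Provided the regions beyond its two ends are different, give their color to a thin strip along the arc.

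**Lemma 1.** *A flip deletes one region and fuses its neighbors. A bridge fuses the two regions at its ends and leaves $H$ connected. No other region changes. In particular, neither move creates or splits a region.*

*Proof.* A flip erases the curves around the flipped region, of which there is at least one, so its effect is as stated. For a bridge, only the connectedness of $H$ needs proof. The ends of the strip lie on different curves, because the regions beyond them differ. The move splices these two curves into one, which contains both long sides of the strip. Since $H$ was connected, every remaining piece of $H$ borders one of these sides, and hence borders the new curve. A curve borders only one region of each color, so there is only one piece. ∎

## 3. The Algorithm

The regions of the input $\phi$ are its *features*. In each feature $\alpha$ choose an *anchor* $x_\alpha$ at which $|\phi|$ is largest, and call $a_\alpha=|\phi(x_\alpha)|$ the *depth* of $\alpha$. The outer feature has anchor $\infty$ and infinite depth. Order the features by depth, breaking ties arbitrarily. The word *deeper* refers to this order.

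Let $s_\alpha=1$ for foreground features and $s_\alpha=-1$ for background features. The *barrier* $b_\alpha$ is the infimum of all $t\ge0$ such that a connected subset of $\{s_\alpha\phi\le t\}$ contains both $x_\alpha$ and the anchor of a deeper feature of the same color. If there is no such $t$, then $b_\alpha=\infty$. The *robustness* of $\alpha$ is
$$\rho_\alpha=\min\{a_\alpha,b_\alpha\}.$$
In the language of [5], $a_\alpha$ and $b_\alpha$ are the absolute values of $\phi$ at the extremum and the saddle paired with $\alpha$. Thus $\rho_\alpha$ is the number by which TopoSimp ranks features. For us this formula is only a definition.

Keep the outer feature, the $\beta_0$ most robust components and the $\beta_1$ most robust holes, again breaking ties arbitrarily. All other features are *superfluous*. Put
$$r=\max\{\rho_\alpha:\alpha\text{ superfluous}\},$$
with $r=0$ if there are none.

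### 3.1. TopoSimp and its optimality

Choose $\varepsilon>0$ so small that $b_\alpha+\varepsilon<a_\alpha$ whenever $b_\alpha<a_\alpha$.

To follow regions as they change, name each initial region after its feature. A flipped region loses its name. When regions fuse, only the deepest name survives. By Lemma 1, every region always has a name of its own.

Go through the superfluous features $\alpha$ in order of nondecreasing robustness, skipping any whose name has already disappeared.

**Case 1, REMOVE** ($a_\alpha\le b_\alpha$). Flip the region named $\alpha$.

**Case 2, MERGE** ($b_\alpha<a_\alpha$). One component of the open set $U=\{s_\alpha\phi<b_\alpha+\varepsilon\}$ contains $x_\alpha$ and the anchor of a deeper feature $\alpha'$ of the same color. Join these anchors by any simple smooth path in $U$ that is transverse to the current curves. Consider in turn its finitely many stretches through the opposite color. Whenever the regions at the two ends of a stretch are still different, bridge it by a strip that stays in $U$ and avoids the other stretches.

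Call a point *touched* once it has been recolored. The output $\hat\phi$ equals $\phi$ at untouched points. At touched points it equals $-\varepsilon$ if the final color is foreground, and $+\varepsilon$ otherwise.

The ranking, the two cases and the new values are those of [5]. We have specified the order of the steps, let each step act on the current regions, given paths a width, and left out stretches that would only close a loop. Any path of the stated kind may be used. In particular, the more robust target $\alpha'$ prescribed in [5] is allowed. It is reached at level $b_\alpha$, so if it were not deeper we would have $\rho_{\alpha'}\le b_{\alpha'}\le b_\alpha=\rho_\alpha$.

**Theorem 1** (Theorem 3 of [5]). *Let $\phi:\mathbb R^2\to\mathbb R$ be continuous with a regular coloring.*

*(a) Every feasible $\psi$, continuous or not, satisfies $\|\psi-\phi\|_\infty\ge r$.*

*(b) The output $\hat\phi$ of the algorithm above is feasible and satisfies $\|\hat\phi-\phi\|_\infty\le r+2\varepsilon$.*

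*Hence $\mathrm{opt}(\phi)=r$, and TopoSimp achieves this value up to $2\varepsilon$.*

*Proof.* (a) Suppose $t=\|\psi-\phi\|_\infty<r$, and consider the features with $\rho_\alpha>t$. Their anchors keep their colors under $\psi$, because $a_\alpha>t$. No two of these anchors share a region of $\psi$. Indeed, such a region would be a connected subset of $\{s_\alpha\phi\le t\}$, so the shallower of the two features would have barrier at most $t$. Since $t<r$, the features considered include either $\beta_0+1$ components, or $\beta_1+1$ holes and the outer feature. So $\psi$ is not feasible.

(b) The region of an untouched point has never been flipped, so its name can have changed only by fusion. This gives:

> (∗) An untouched point of a feature $\alpha$ lies in the region named $\alpha$ while that name exists, and in a region with a deeper name afterwards.

We show by induction that *after the turn of $\alpha$, the name $\alpha$ has disappeared and every touched point has $|\phi|\le\rho_\alpha+\varepsilon$*. Points touched earlier satisfy this bound because of the order of the steps. Hence a skipped turn needs no argument, and otherwise only newly touched points need checking.

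In Case 1 the flip deletes the name. By (∗), each newly touched point belongs to a feature no deeper than $\alpha$, so it has $|\phi|\le a_\alpha=\rho_\alpha$.

In Case 2 each newly touched point lies in $U$ and originally had the color opposite to that of $\alpha$. It therefore satisfies
$$0\le s_\alpha\phi<b_\alpha+\varepsilon=\rho_\alpha+\varepsilon.$$
Both anchors have $|\phi|\ge a_\alpha>\rho_\alpha+\varepsilon$, so they are untouched before and after the step. The step puts them in one region. By (∗) applied to $x_{\alpha'}$, the name of this region is deeper than $\alpha$. By (∗) applied to $x_\alpha$, the name $\alpha$ has then disappeared. This completes the induction.

At the end only names of kept features remain, so $\hat\phi$ is feasible. It differs from $\phi$ only at touched points, where $|\phi|\le r+\varepsilon$ and $|\hat\phi|=\varepsilon$. ∎

**Intuition.** The cost of a point depends on its original value, however often it is recolored. The costs of different steps therefore do not add up. Nor can one step undo the progress of another, because no move produces a region that would need a new name.

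**Corollary 1.** *Let $\phi:\mathbb R^2\to\mathbb R$ be any continuous function with $\{\phi\le0\}$ bounded, and let $\eta>0$. After a preliminary smoothing of size at most $\eta$, TopoSimp returns a feasible function within $\mathrm{opt}(\phi)+2\eta+2\varepsilon$ of $\phi$.*

*Proof.* By smooth approximation and Sard's theorem, there is a smooth $\phi'$ with $\phi\le\phi'\le\phi+\eta$ that has $0$ as a regular value. Its foreground is bounded, so its coloring is regular. Apply Theorem 1 to $\phi'$ and use $\mathrm{opt}(\phi')\le\mathrm{opt}(\phi)+\eta$. ∎

### 3.2. One constraint on a pixel grid

For a random field with only unary terms, the segmentation is the foreground of a function on pixels. Following [5], use 4-adjacency for the foreground and 8-adjacency for the background. Add a background node $\infty$ adjacent to all border pixels. Depths and barriers are defined as before, and MERGE now gives the color of $\alpha$ to a whole path of pixels in $U$.

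**Corollary 2.** *If $\beta_0=\infty$ or $\beta_1=\infty$, both parts of Theorem 1 hold for every function on a finite rectangular pixel grid.*

*Proof.* Only regions of the constrained color need names. Deleting one of them does not affect the others. Adding a path that starts in one of them can only enlarge and fuse them. These two facts replace Lemma 1, and the proof of Theorem 1 is unchanged. ∎

## 4. Examples

**The order of the steps matters.** Take three basins in a row with minima $-10$, $-3$ and $-2$, separated by passes of heights $5$ and $1$, and let $\beta_0=1$. The third basin has robustness $1$ and is to be merged with the second. The second has robustness $3$ and is to be removed. In our order they are joined and then removed together. In the opposite order the third is sent to a basin that no longer exists, and it survives as an extra component.

**Two constraints on a pixel grid.** Let $0<\delta<1$ and $(\beta_0,\beta_1)=(1,0)$, and consider
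$$\begin{pmatrix}-1&-1&-1&+1\\-1&+1&-1&+1\\-1&-1&-\delta&-1\end{pmatrix}.$$
There is one component and one hole. The hole can be opened through the pixel of value $-\delta$, so $r=\delta$. A perturbation of size less than $1$ can recolor no other pixel. If this pixel stays in the foreground, the hole remains. If it moves to the background, as it does under TopoSimp, the bottom right pixel is cut off. Thus the output is infeasible and the true optimum is at least $1$.

Theorem 3 of [5] is stated for functions on $\mathbb R^2$, where Theorem 1 confirms it. The example shows that its transfer to a fixed pixel grid, in Section 3.2 of [5], does not hold in general when both bounds are imposed.

## 5. Extensions and Outlook

Like the output in [5], $\hat\phi$ is usually discontinuous, but continuity costs nothing more. Let $X$ be the final foreground, let $\sigma$ be the distance to $X$ (or $1$ if $X$ is empty), and put $T=r+2\varepsilon$. We have $\phi-T<0$ on $X$ and $\phi+T>0$ off $X$. Hence the pointwise median of $\phi-T$, $\sigma$ and $\phi+T$ is continuous, has foreground $X$, and lies within $T$ of $\phi$.

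In three dimensions a set can also have tunnels, which are not counted by the regions of either color. Our argument says nothing about them, and Attali et al. [1] show that simplifying sublevel sets within a given tolerance is NP-hard in that setting.
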